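# Finite Support Identification by the Unrelaxed Forward-Douglas–Rachford Splitting Is Undecidable

Claude

*Autonomous unpublished manuscript*

### Abstract

The forward-Douglas–Rachford algorithm can apply soft-thresholding directly to its iterates, which may then acquire the support of the solution in finitely many iterations. Known guarantees assume that the limit of the algorithm is nondegenerate. We prove that neither this assumption nor identification itself can be decided from the data. For each rational step size in $]0,2[$, we construct a single weighted fused lasso model, with a fixed and nearly orthonormal rational design matrix, on which the algorithm simulates a universal counter machine. The algorithm is unrelaxed, starts at zero and runs in exact arithmetic. The input of the machine is carried by the observation alone, and each input corresponds to an open set of observations. On these sets, the iterates identify the support if, and only if, the machine halts. Thus the identification time has no computable bound, and the probability of identification under a suitable uniform noise is not a computable number. Yet all these problems have a sharp minimizer, which the iterates approach at a prescribed linear rate.

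## 1 Introduction and Motivation

The forward-Douglas–Rachford splitting algorithm (Davis and Yin, 2017; Raguet, 2017) addresses convex problems of the form

$$\text{find } x\in\arg\min\ F\overset{\text{def}}{=}f+g+h, \tag{P1}$$

using the gradient of $f$ and the proximity operators of $g$ and $h$. The generalized forward-backward algorithm of Raguet et al. (2013) solves the same problems with the same operations. One difference, stressed by Raguet (2017), is that the forward-Douglas–Rachford iterates are outputs of the proximity operator of $h$. When $h$ is an $\ell_1$-norm, he suggests that they might reach the support of the solution in finite time, which would be useful for risk estimation (Zou et al., 2007). His first experiment is a nonnegative *fused lasso* over a graph $G=(V,E)$. With unit edge weights, it reads

$$f(x)=\tfrac12\|y-\Phi x\|^2,\qquad g(x)=\sum_{(u,v)\in E}|x_u-x_v|,\qquad h(x)=\sum_{v\in V}\lambda_v|x_v|+\iota_{\mathbb R_+^V}(x). \tag{P2}$$

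For which observations $y$ does this *finite identification* occur, and after how many iterations?

For the forward-backward algorithm, the answer is satisfactory. Identification follows from a nondegeneracy condition at the minimizer (Hare and Lewis, 2004; Liang et al., 2017a), and this condition holds for almost every linear perturbation of the objective (Drusvyatskiy and Lewis, 2011). Identification can fail at degenerate minimizers; see for instance Xia et al. (2026, § 5.1), and Fadili et al. (2018) for what survives in that case.

With two nonsmooth terms, the known condition bears on the *multipliers selected by the algorithm*. This is so for the Douglas–Rachford algorithm (Liang et al., 2017b), and for the forward-Douglas–Rachford algorithm in the work of Molinari et al. (2019), which is the closest to ours. Likewise, the identification bounds of Lu and Yang (2023) for a primal-dual method depend on the limit of the iterates. One would like to replace such statements by a criterion and a bound in terms of the data, at least for generic observations.

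We show that this is impossible for the unrelaxed forward-Douglas–Rachford algorithm, in exact arithmetic. On one fixed instance of $(G,\Phi,\lambda)$, starting from zero, the supports of the iterates display the run of a universal machine, at three iterations per step. The support of the solution is identified exactly when the machine halts. The difficulty does not come from ill-conditioning, since $\Phi^*\Phi$ is arbitrarily close to the identity. It does not come from a degenerate minimizer either, nor from exceptional data, since each run is produced by an open set of observations.

That piecewise linear maps can compute is classical (Moore, 1990; Koiran et al., 1994; Siegelmann and Sontag, 1995; Blondel et al., 2001). We borrow from this literature the storage of unbounded memory in a real number, and the use of a clock to schedule a network (see also Šíma and Orponen, 2003). In optimization, predicting the trajectory of the simplex method (Fearnley and Savani, 2015) or of online gradient descent (Chatziafratis et al., 2019) is known to be PSPACE-hard. We are not aware of an earlier undecidability result for identification. The obstacles here are that the iteration is nonexpansive, that the Hessian is symmetric, and that the computation must last forever at the vanishing scale of the error, despite perturbations of $y$ of fixed size.

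We explain in § 2 the two features of the algorithm which overcome these obstacles. The results are stated and proved in § 3, and § 4 discusses their scope.

## 2 The Support of the Forward-Douglas–Rachford Iterates

### 2.1 The Algorithm and the Nondegeneracy Condition

Suppose that $\Phi$ is injective, so that problem P2 has a unique solution $x^\star$. Let $\Gamma$ be a positive diagonal matrix with $\|\Gamma^{1/2}\Phi^*\Phi\Gamma^{1/2}\|<2$. We study the iteration $z_0=0$ and, for all $k\in\mathbb N$,

$$x_k=\operatorname{prox}_h^{\Gamma^{-1}}(z_k),\qquad p_k=2x_k-z_k-\Gamma\nabla f(x_k),\qquad z_{k+1}=z_k-x_k+\operatorname{prox}_g^{\Gamma^{-1}}(p_k), \tag{2.1}$$

where the proximity operators are taken in the metric $\Gamma^{-1}$. In particular, $x_{k,v}=(z_{k,v}-\Gamma_v\lambda_v)_+$. This is algorithm 1 of Raguet (2017), with relaxation parameters equal to one and one functional $g_i$ per connected component of $G$. For scalar $\Gamma$, it is the scheme of Davis and Yin (2017).

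The sequence $(z_k)$ converges to a fixed point $z_\infty$, and $(x_k)$ converges to $x^\star$. We say that the algorithm *identifies the support* if $\operatorname{supp}x_k=\operatorname{supp}x^\star$ for all large $k$. The limit defines the multipliers

$$u_h\overset{\text{def}}{=}\Gamma^{-1}(z_\infty-x^\star)\in\partial h(x^\star),\qquad u_g\overset{\text{def}}{=}-\nabla f(x^\star)-u_h\in\partial g(x^\star),$$

and the usual sufficient condition for identification is

$$u_h\in\operatorname{ri}\partial h(x^\star)\quad\text{and}\quad u_g\in\operatorname{ri}\partial g(x^\star). \tag{ND}$$

### 2.2 Robust Degeneracy and One-Way Interactions

Consider two vertices joined by an edge, with $\Phi=\Gamma=\mathrm{Id}$ and $\lambda=(1,2)$. For $y$ close to $(1,1)$, the solution is $x^\star=0$, and $0\in\operatorname{int}\partial F(0)$. If moreover $y_1+y_2>2$, a direct computation gives

$$x_k=\big(2^{-k}(y_1+y_2-2),\,0\big)\qquad\text{for all }k\ge1.$$

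The first vertex holds a *budget* $y_1+y_2-2$, and spends half of what remains at each iteration. Perturbing $y$ changes the budget, but the multiplier still converges to the boundary of $\partial h(0)$. This is the first feature: the algorithm produces degeneracy by itself, on an open set of observations.

The second feature concerns a graph made of several such components. The gradient is evaluated at a vector supported on one vertex per component, and is then averaged over each whole component by the proximity operator of $g$. The other vertices therefore receive information through $\Phi^*\Phi$ but send none back. The resulting interaction between components need not be symmetric, although $\Phi^*\Phi$ is.

## 3 Counter Machines within the Forward-Douglas–Rachford Algorithm

### 3.1 Setting and Undecidability Results

We take $\Gamma_v=\gamma/\|\Phi_v\|^2$, where $\Phi_v$ is the column of $\Phi$ indexed by $v$, and we treat two settings together.

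(S1) The graph is a disjoint union of paths and the columns have unit norm. Thus $\Gamma=\gamma\,\mathrm{Id}$, and there is no preconditioning.

(S2) The graph is a disjoint union of edges. Thus each edge is a separate term of the splitting, and $\Gamma$ is a Jacobi preconditioner.

A *machine* consists of a finite set $\Sigma$ of states, an initial state $s_0$, a halting state $s_*$, and two maps

$$\mu\colon\Sigma\smallsetminus\{s_*\}\to\{-1,1\}^2,\qquad \tau\colon\mathcal T\to\Sigma,\quad\text{where }\mathcal T\overset{\text{def}}{=}(\Sigma\smallsetminus\{s_*\})\times\{0,1\}^2 .$$

On input $n\in\mathbb N$, it starts in state $s_0$ with counters $(2n,0)$. Suppose that it is in state $s\neq s_*$ with counters $(n_1,n_2)$, and let $\theta_i$ be $1$ if $n_i=0$ and $0$ otherwise. The machine then executes the *transition* $(s,\theta)\in\mathcal T$: it adds $\mu(s)$ to the counters and moves to state $\tau(s,\theta)$. We require the following.

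(M1) On every input the counters stay nonnegative, and both are positive if $s_*$ is reached.

(M2) There exists $e_0\in\mathcal T$ with $\tau(e_0)=s_0$.

By Minsky (1967, chapter 14), there is a two-counter program, made of increments, decrements guarded by zero tests, and a halting instruction, for which halting from the counters $(n,0)$ is undecidable. It can be put in the above form by doubling the counters and executing each instruction in four steps. The first two steps move both counters up and then down, while the zero tests are recorded in the state. The last two move each counter by $(+1,+1)$, $(+1,-1)$ or $(-1,-1)$, as the instruction requires. The halting instruction is replaced by one upward step, and an unreachable state leading to $s_0$ is added. Hence some machine satisfying M1–2 has an undecidable halting problem.

Below, a *cube* is a nonempty open cube with rational center and side length.

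**Theorem 3.1.** *Consider a machine satisfying M1–2, a rational $\gamma\in\,]0,2[$, and $\delta\in\,]0,1[$ with $\gamma(1+\delta)<2$. In each of the settings S1 and S2, there exist a graph $G$, a rational injective matrix $\Phi$, positive integer weights $\lambda$, a cube $Y$ of observations, and cubes $Y_n\subset Y$ computable from $n\in\mathbb N$, such that iteration 2.1 has the following properties.*

(i) *The Gram matrix of the normalized columns of $\Phi$ is within $\delta$ of the identity in operator norm. For all $y\in Y$, one has $x^\star=0$, $0\in\operatorname{int}\partial F(0)$, and $\|x_k\|_\infty\le\delta^k$ for all $k$.*

(ii) *If the machine runs forever on input $n$, then for all $y\in Y_n$, one has $x_k\ne0$ for all $k\ge1$, and condition ND fails.*

(iii) *If the machine halts on input $n$ after $T$ steps, then for all $y\in Y_n$, one has $x_k\neq0$ for $1\le k\le 3T+6$ and $x_k=0$ for $k\ge3T+7$. Condition ND holds, and $u_h$ is within $\delta^{3T+6}/\gamma$ of the boundary of $\partial h(0)$.*

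(iv) *There are vertices $(v_e)_{e\in\mathcal T}$ such that, for all $n$ and $y\in Y_n$, the transition executed at step $t=0,1,\dots$ on input $n$ is the only $e$ with $v_e\notin\operatorname{supp}x_{3t+5}$.*

**Corollary 3.1.** *Apply theorem 3.1 to a machine with an undecidable halting problem. For the resulting fixed $G$, $\Phi$, $\lambda$ and $\Gamma$, the following statements hold.*

(i) *No algorithm decides, given a rational $y\in Y$, whether iteration 2.1 identifies the support, nor whether condition ND holds. This remains true if it is also given a cube around $y$ on which the answer is constant.*

(ii) *Over the rational $y\in Y$ for which condition ND holds, the identification time is not bounded above by a computable function of $y$, and the distance from $u_h$ to the boundary of $\partial h(0)$ is not bounded below by a positive computable function of $y$.*

(iii) *If $y$ is uniformly distributed on $Y$, the probability that iteration 2.1 identifies the support is not a computable real number.*

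In (ii), computable functions are understood to be defined at every rational $y\in Y$.

### 3.2 Simulation Proof

We first reduce the algorithm to a recurrence on budgets, and then program this recurrence.

Let $I$ be a finite set of *cells*, let $(m_j)_{j\in I}$ be integers larger than one, set $\omega_j\overset{\text{def}}{=}1/m_j$, and let $M\in\mathbb Q^{I\times I}$. Given $b_1\in\mathbb R^I$, set $\xi_0=0$ and, for $k\ge1$,

$$b_{k+1}=\min\big(b_k,\ \omega b_k+M\xi_{k-1}\big),\qquad \xi_k=b_k-b_{k+1}=\big((1-\omega)b_k-M\xi_{k-1}\big)_+ , \tag{3.1}$$

where minima and products with $\omega$ are coordinatewise. At time $k$, cell $j$ has *budget* $b_{k,j}$, *input* $(M\xi_{k-1})_j$ and *output* $\xi_{k,j}$. It *fires* if its output is positive. Otherwise it is *silent*, and keeps its budget. Note that a cell with nonnegative budget is silent if its input is at least its budget, and a cell with negative budget is silent if its input is nonnegative. Define also

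$$K_{ji}\overset{\text{def}}{=}\frac{M_{ji}+(1-\gamma)\,\omega_j\mathbf 1_{i=j}}{\gamma(1-\omega_j)} .$$

**Proposition 3.1.** *Let $\|M\|_\infty$ denote the largest absolute row sum of $M$, and suppose that*

$$\max_j\omega_j\le\delta^2/4,\qquad \|M\|_\infty\le\delta^2/4,\qquad 2\sum_{j,i}m_jK_{ji}^2\le\delta^2. \tag{3.2}$$

*In each of the settings S1 and S2, there exist $G$, $\Phi$, $\lambda$ and $Y$ satisfying theorem 3.1 (i), vertices $(a_j)_{j\in I}$, and a surjective rational affine map $y\mapsto b_1$ vanishing at the center of $Y$, such that for all $y\in Y$,*

(i) *$x_{k,a_j}=\xi_{k,j}$ for all $k$ and $j$, and $x_k$ vanishes at all other vertices;*

(ii) *$(b_k)$ converges to some $b_\infty\le0$, and condition ND holds if, and only if, all coordinates of $b_\infty$ are negative. The distance from $u_h$ to the boundary of $\partial h(0)$ is at most $\min_j|b_{\infty,j}|/\gamma$.*

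*Proof.* **Bounds on the recurrence.** Set $B=\|b_1\|_\infty$. If $\|b_l\|_\infty\le B$ for all $l\le k$, then $\|\xi_{k-1}\|_\infty\le2B$, and 3.2 gives $\omega b_k+M\xi_{k-1}\ge-B$. By induction, $\|b_k\|_\infty\le B$ for all $k$. Next,

$$\|\xi_k\|_\infty\le\|(b_k)_+\|_\infty+\tfrac{\delta^2}{4}\|\xi_{k-1}\|_\infty,\qquad \|(b_{k+1})_+\|_\infty\le\tfrac{\delta^2}{4}\big(\|(b_k)_+\|_\infty+\|\xi_{k-1}\|_\infty\big),$$

so a second induction gives

$$\|(b_k)_+\|_\infty\le B\delta^{k-1},\qquad\|\xi_k\|_\infty\le2B\delta^{k-1}. \tag{3.3}$$

In particular, the nonincreasing sequence $(b_k)$ has a limit $b_\infty\le0$.

**The model.** To each cell $j$ we associate a connected component $V_j$, which is a path starting at a vertex $a_j$ called its *head*. Each vertex has a mass $w_v$, and heads have mass $1$. In setting S1, $V_j$ has $m_j-1$ further vertices of mass $1$. In setting S2, it has one further vertex of mass $m_j-1$. Write

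$$\langle z\rangle_j\overset{\text{def}}{=}\omega_j\sum_{v\in V_j}w_vz_v$$

for the weighted mean over $V_j$. Set $\lambda_v=1$ at heads and $\lambda_v=2w_v$ elsewhere.

Define a symmetric matrix $Q$ by $Q_{vv}=w_v$, by

$$Q_{v,a_i}=Q_{a_i,v}=w_vK_{ji}\qquad\text{for }i,j\in I\text{ and }v\in V_j\smallsetminus\{a_j\},$$

and by zero elsewhere. By 3.2, the matrix $(Q_{uv}/\sqrt{w_uw_v})$ is within $\delta$ of the identity in Frobenius norm, hence in operator norm. Thus $Q$ is rational and positive definite. It has a rational $LDL^*$ factorization, and every positive rational is a sum of four rational squares, so $Q=\Phi^*\Phi$ for a rational matrix $\Phi$. Then $\Gamma_v=\gamma/w_v$, and the step size condition holds because $\gamma(1+\delta)<2$. The threshold $\Gamma_v\lambda_v$ is $\gamma$ at heads and $2\gamma$ elsewhere.

Set $c_v=(\Phi^*y)_v/w_v$ and

$$b_{1,j}\overset{\text{def}}{=}\gamma\,\frac{\langle c\rangle_j-1}{1-\omega_j}.$$

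Since $\Phi^*$ is onto, so is the map $y\mapsto b_1$. We center $Y$ at $\Phi Q^{-1}w$, where all coordinates of $c$ equal $1$. By taking $Y$ small, we can make $B$ and $\|c-1\|_\infty$ as small as needed.

We use two facts. First, if $x$ is supported on the heads, with values $\xi$, then by the definition of $K$,

$$\langle x-\Gamma Qx\rangle_j=(1-\gamma)\omega_j\xi_j-\gamma(1-\omega_j)(K\xi)_j=-(M\xi)_j. \tag{3.4}$$

Second, $\partial g(0)$ consists of the vectors which, along each path, have zero sum and partial sums in $[-1,1]$. Its relative interior is obtained by making these inequalities strict. Suppose that the oscillation of a vector $p$ over each $V_j$ is at most $\gamma\omega_j/2$. Then the partial sums of $\Gamma_v^{-1}(p_v-\langle p\rangle_j)$ lie in $[-\frac12,\frac12]$, so $\operatorname{prox}_g^{\Gamma^{-1}}(p)$ equals $\langle p\rangle_j$ on $V_j$.

**The iterates.** We claim that for $k\ge1$ and $v\in V_j\smallsetminus\{a_j\}$,

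$$z_{k,a_j}=\gamma+\big((1-\omega)b_k-M\xi_{k-1}\big)_j,\qquad z_{k,v}=z_{k,a_j}+(b_1-b_k)_j. \tag{3.5}$$

Suppose that $k=0$, or that 3.5 holds at $k$. In the second case, all coordinates of $z_k$ are within $4B$ of $\gamma$, hence in $]0,2\gamma[$ if $Y$ is small. In both cases, $x_k$ is therefore as stated in (i). The oscillation over $V_j$ of

$$p_k=2x_k-z_k-\Gamma Qx_k+\gamma c$$

is bounded by a constant, independent of $k$, times $B+\|c-1\|_\infty$. If $Y$ is small, it is at most $\gamma\omega_j/2$.

Consequently, $z_{k+1}-z_k+x_k$ is constant on $V_j$. This yields the second identity of 3.5 at $k+1$. Taking means and using 3.4,

$$\langle z_{k+1}\rangle_j=\langle x_k-\Gamma Qx_k+\gamma c\rangle_j=\gamma+\big((1-\omega)b_1-M\xi_k\big)_j .$$

The second identity also gives $\langle z_{k+1}\rangle_j=z_{k+1,a_j}+(1-\omega_j)(b_1-b_{k+1})_j$, and the first identity follows. This proves 3.5 and (i). If $B\le\delta/2$, then 3.3 gives $\|x_k\|_\infty\le\delta^k$.

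**The limit.** We have $x^\star=\lim x_k=0$ for all $y\in Y$. The open set $\Phi^*Y$ is thus contained in $\partial(g+h)(0)$, so $0\in\operatorname{int}\partial F(0)$.

The limit $p_\infty$ of $(p_k)$ has zero mean on each $V_j$ and satisfies the above oscillation bound. Hence $u_g=\Gamma^{-1}p_\infty\in\operatorname{ri}\partial g(0)$. Finally, $\partial h(0)=\prod_v\,]-\infty,\lambda_v]$. Outside the heads $u_{h,v}<\lambda_v$, while $u_{h,a_j}=1+(1-\omega_j)b_{\infty,j}/\gamma$. This proves (ii). ∎

We now choose $I$, $\omega$ and $M$. Let $\eta$ and $\varepsilon\le\eta$ be reciprocals of integers. We first take $\eta$ small in terms of the machine, and then $\varepsilon$ small in terms of the machine, $\eta$, $\gamma$ and $\delta$. The notation $a\approx a'$ means that $|a-a'|\le C\eta$, where $C$ depends only on the machine. The notation $O(\cdot)$ refers to $\varepsilon\to0$ with $\eta$ fixed. No constant depends on the input or on the counters.

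The cells are a *gate* $\mathsf g$, a *clock* $\mathsf c$, a *starter* $\mathsf s$, and the set of *data cells*

$$D\overset{\text{def}}{=}\{\mathsf u,\mathsf h\}\cup\{j^+,j^-\mid j\in\{1,2\}\sqcup\mathcal T\}.$$

Cell $\mathsf u$ provides a unit, and cell $\mathsf h$ serves to stop the clock. There is one pair of cells per counter and one per transition. With $\omega_0\overset{\text{def}}{=}\eta\varepsilon^3$, we set

$$\omega_{\mathsf c}=\varepsilon^3,\qquad\omega_{\mathsf s}=\omega_0/2,\qquad\omega_j=\omega_0\ \text{ for all other cells}.$$

We need some linear forms in $d\in\mathbb R^D$. For $j\in\{1,2\}\sqcup\mathcal T$, $s\in\Sigma$, $i\in\{1,2\}$ and $(s,\theta)\in\mathcal T$, respectively, let

$$\Delta_j=d_{j^+}-d_{j^-},\qquad q_s=\sum_{e\in\tau^{-1}(s)}(d_{\mathsf u}-16\Delta_e),\qquad \ell_i=\tfrac12\sum_{s\ne s_*}\mu_i(s)\,q_s,$$

$$\ell_{(s,\theta)}=q_s+\sum_{i=1}^2\Big(16\,\theta_i\Delta_i+(1-\theta_i)(d_{\mathsf u}-16\Delta_i)\Big)-\tfrac52d_{\mathsf u}.$$

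The form $q_s$ will indicate whether the current state is $s$, and $16\Delta_i$ whether counter $i$ is zero. Define a linear map $L\colon\mathbb R^D\to\mathbb R^D$ by

$$L_{\mathsf u}=2d_{\mathsf u}-4q_{s_*},\qquad L_{\mathsf h}=2d_{\mathsf u}-12q_{s_*},\qquad L_{j^-}=d_{\mathsf u}+\tfrac14\ell_j-4q_{s_*},$$

$$L_{e^+}=L_{e^-}+\tfrac1{16}d_{\mathsf u}\quad(e\in\mathcal T),\qquad L_{i^+}=L_{i^-}+\frac{\eta^{-1}-\eta\omega_0}{1-\omega_0}\,\Delta_i\quad(i\in\{1,2\}).$$

These forms act on $\xi\in\mathbb R^I$ through its restriction to $D$. The matrix $M$ is given by

$$\begin{aligned}
(M\xi)_j&=2\varepsilon^2\xi_{\mathsf g}+\varepsilon^4\xi_{\mathsf c}+\varepsilon^3L_j(\xi)\qquad(j\in D),\\
(M\xi)_{\mathsf g}&=2\varepsilon^2(\xi_{\mathsf g}+\xi_{\mathsf c}-\xi_{\mathsf s})+\varepsilon^4\big(\xi_{\mathsf u}-4q_{s_*}(\xi)\big),\\
(M\xi)_{\mathsf c}&=\varepsilon^2(2\xi_{\mathsf c}+3\xi_{\mathsf u}-\xi_{\mathsf h}),\\
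(M\xi)_{\mathsf s}&=-2\omega_{\mathsf s}^2\,\xi_{\mathsf s}.
\end{aligned} \tag{3.6}$$

The entries of $M$ and $K$ are $O(\varepsilon^2)$, and $m_j=O(\varepsilon^{-3})$. Thus $\sum_{j,i}m_jK_{ji}^2=O(\varepsilon)$, and 3.2 holds for small $\varepsilon$.

A *configuration* is a triple $(e,n_1,n_2)$, where $e\in\mathcal T$ is the last transition executed, so that the current state is $\tau(e)$. The initial configuration is $(e_0,2n,0)$. We say that $(\alpha,\beta,d)\in\mathbb R\times\mathbb R\times\mathbb R^D$ *encodes* $(e,n_1,n_2)$ if

(E1) $|\alpha-1|<\frac14$, $|\beta-1|<\eta$, and $d_j\in\,]\frac14,\frac54[$ for all $j\in D$;

(E2) $|d_{\mathsf u}-1|<4\eta$ and $|d_{\mathsf h}-1|<4\eta$;

(E3) $|\Delta_e(d)|<4\eta$, and $|\Delta_{e'}(d)-\frac1{16}|<4\eta$ for all $e'\in\mathcal T\smallsetminus\{e\}$;

(E4) $|\eta^{-n_i}\Delta_i(d)-\frac1{16}|<\eta$ for $i\in\{1,2\}$.

These are strict rational linear inequalities. They are feasible: take $\alpha=\beta=d_{\mathsf u}=d_{\mathsf h}=d_{j^-}=1$, and give each $\Delta_j$ its central value. Set

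$$\bar d\overset{\text{def}}{=}\eta d+(1-\varepsilon^3)\beta\mathbf 1,\qquad \hat d\overset{\text{def}}{=}d-\varepsilon^3\bar d .$$

Under E1, we have $|\bar d_j-1|<3\eta$ for all $j\in D$. Moreover, for each pair,

$$\Delta_j(\bar d)=\eta\Delta_j(d),\qquad\Delta_j(\hat d)=(1-\omega_0)\Delta_j(d). \tag{3.7}$$

The recurrence is *in position $(\alpha,\beta,d)$ at time $k$, with scale $r>0$*, if

$$b_{k,\mathsf g}=r\alpha,\qquad b_{k,\mathsf c}=r\varepsilon\beta,\qquad b_{k}|_D=r\varepsilon^2\bar d,\qquad b_{k,\mathsf s}<0,$$

and if $\xi_{k-1}$ equals $r\varepsilon^{-1}\hat d$ on $D$ and zero elsewhere.

**Proposition 3.2.** *Suppose that at time $k$ the recurrence is in a position, with scale $r$, which encodes a configuration reached by the machine.*

(i) *If the current state is not $s_*$, then at time $k+3$ the recurrence is in a position, with scale $\varepsilon^3r$, which encodes the next configuration. Some cell fires at each of the times $k$, $k+1$ and $k+2$. The transition executed is the only $e'$ such that $e'^+$ is silent at time $k$.*

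(ii) *If the current state is $s_*$, then the gate fires at time $k$. The clock fires at time $k+1$, and its budget passes from positive to negative. From time $k+2$ on, all budgets are negative and all cells are silent.*

*Proof.* Recurrence 3.1 is positively homogeneous, so we may take $r=1$. The starter has negative budget and zero input, so it remains silent forever. Let $s$ be the current state and $\theta$ the current zero tests. By E2–4,

$$\hat d_{\mathsf u}\approx\hat d_{\mathsf h}\approx1,\qquad q_{s'}(\hat d)\approx\mathbf 1_{s'=s},\qquad16\Delta_i(\hat d)\approx\theta_i. \tag{3.8}$$

By 3.7 and E4,

$$0<L_{i^+}(\hat d)-L_{i^-}(\hat d)=(\eta^{-1}-\eta\omega_0)\Delta_i(d)<\eta^{n_i-1}\big(\tfrac1{16}+\eta\big). \tag{3.9}$$

At time $k$, the clock has input $\varepsilon(3\hat d_{\mathsf u}-\hat d_{\mathsf h})>\varepsilon\beta$, and is silent. The gate fires, and its budget becomes $\varepsilon^3\alpha'$. The budgets of the data cells become $\varepsilon^2d'$. Here

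$$\alpha'=\eta\alpha+\hat d_{\mathsf u}-4q_{s_*}(\hat d),\qquad d'=\min\big(\bar d,\ \omega_0\bar d+L(\hat d)\big). \tag{3.10}$$

The output of the gate is $\alpha+O(\varepsilon^3)$, and those of the data cells are $O(\varepsilon^2)$.

(i). **Time $k$.** We show that $(\alpha',\beta,d')$ encodes the next configuration. We have $\alpha'\approx1$ and $L_{\mathsf u}(\hat d)\approx L_{\mathsf h}(\hat d)\approx2$. So $\mathsf u$ and $\mathsf h$ are silent, and E2 holds for $d'$. By 3.8, each pair $j$ is in one of two cases.

In the first case, $j$ is the transition $(s,\theta)$, or a counter to be incremented. Then $\ell_j(\hat d)\approx\frac12$, and $L_{j^+}(\hat d)>L_{j^-}(\hat d)\approx\frac98$. Both cells are silent, and by 3.7,

$$\Delta_j(d')=\eta\,\Delta_j(d).$$

In the second case, $j$ is another transition, or a counter to be decremented. Then, up to $C\eta$, $\ell_j(\hat d)$ lies in $[-\frac52,-\frac12]$ and $L_{j^-}(\hat d)$ lies in $[\frac38,\frac78]$. A counter to be decremented is positive by M1, so 3.9 applies with $n_i\ge1$. Thus, for transitions and counters alike, $L_{j^+}(\hat d)$ lies in $[\frac38,\frac{15}{16}]$ up to $C\eta$. Both cells fire, and $\Delta_j(d')=\eta\omega_0\Delta_j(d)+L_{j^+}(\hat d)-L_{j^-}(\hat d)$. This gives

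$$\Delta_j(d')=\tfrac1{16}d_{\mathsf u}+O(\varepsilon^3)\ \text{ for a transition},\qquad\Delta_j(d')=\eta^{-1}\Delta_j(d)\ \text{ for a counter}.$$

In both cases $d'_{j^\pm}\in\,]\frac14,\frac54[$, so E1 holds. The formulas for transitions give E3, with $(s,\theta)$ in place of $e$. The formulas for counters are exact, and show that $\eta^{-n_i}\Delta_i$ is unchanged by the step. Hence E4 holds too.

**Time $k+1$.** The gate and the data cells have input $2\varepsilon^2\alpha+O(\varepsilon^5)>\frac54\varepsilon^2$, and are silent. The input of the clock is exactly zero, because $\mathsf c$, $\mathsf u$ and $\mathsf h$ were silent at time $k$. Its budget becomes $\varepsilon^4\beta$, and its output is $(1-\varepsilon^3)\varepsilon\beta$.

**Time $k+2$.** The gate and the clock have input $2\varepsilon^3(1-\varepsilon^3)\beta>\frac54\varepsilon^3$, and are silent. Each data cell has input $\varepsilon^5(1-\varepsilon^3)\beta$, and fires. The data budgets become

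$$\omega_0\varepsilon^2d'+\varepsilon^5(1-\varepsilon^3)\beta\mathbf 1=\varepsilon^5\,\overline{d'},$$

and the data outputs are $\varepsilon^2\widehat{d'}$. This is position $(\alpha',\beta,d')$ at time $k+3$, with scale $\varepsilon^3$.

(ii). Now $q_{s_*}(\hat d)\approx1$, so that $\alpha'\approx-3$, $d'_{\mathsf u}\approx-2$ and $d'_{\mathsf h}\approx-10$. For every pair, $\ell_j(\hat d)\le C\eta$. Both counters are positive by M1, so 3.9 gives $L_{j^\pm}(\hat d)\le1+\frac1{16}-4+C\eta$. The budgets of the gate and of all data cells are therefore negative after time $k$.

At time $k+1$, these cells have input $2\varepsilon^2\alpha+O(\varepsilon^5)>0$, and are silent. Since $\varepsilon^{-2}\xi_{k,\mathsf u}\approx3$ and $\varepsilon^{-2}\xi_{k,\mathsf h}\approx11$, the clock fires, and

$$\varepsilon^{-4}b_{k+2,\mathsf c}\approx1+9-11=-1.$$

At time $k+2$ all budgets are negative. All inputs are nonnegative, because only the clock has just fired. So every cell is silent, and the same holds at all later times. ∎

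Since $\xi_0=0$, all cells with positive budget fire together at time $1$. The starter is there to bring the recurrence from this event into position.

**Proposition 3.3.** *For each $n\in\mathbb N$, there is a nonempty set $\mathcal O_n\subset\mathbb R^I$, defined by finitely many strict rational linear inequalities computable from $n$, with the following property. If $b_1\in\mathcal O_n$, then some cell fires at each of the times $1,\dots,4$, and at time $5$ the recurrence is in a position which encodes $(e_0,2n,0)$.*

*Proof.* Given $b_1$, define $\alpha_0$, $\beta$, $d$ and $\sigma$ by requiring that $\omega b_1$ equals $\alpha_0$ at $\mathsf g$, $\varepsilon\beta$ at $\mathsf c$, $\varepsilon^2d$ on $D$, and $\sigma$ at $\mathsf s$. Set $\zeta=(1-\omega)b_1$, and define $\alpha$ by

$$\varepsilon^3\alpha=\omega_0\alpha_0+(M\zeta)_{\mathsf g}. \tag{3.11}$$

The coefficient of $\sigma$ in 3.11 is nonzero, so $b_1\mapsto(\alpha_0,\alpha,\beta,d)$ is a rational linear isomorphism. Let $\mathcal O_n$ be the set where $|\alpha_0-1|<\frac14$ and $(\alpha,\beta,d)$ encodes $(e_0,2n,0)$.

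Let $b_1\in\mathcal O_n$. Then

$$\zeta_{\mathsf g}=(\omega_0^{-1}-1)\alpha_0,\qquad\zeta_{\mathsf c}=(\varepsilon^{-2}-\varepsilon)\beta,\qquad\zeta|_D=O(\varepsilon^{-1}).$$

Equation 3.11 gives $\zeta_{\mathsf s}=\zeta_{\mathsf g}+\zeta_{\mathsf c}+O(\varepsilon)$, and hence $\sigma=\alpha_0/2+O(\varepsilon)$. In particular, all coordinates of $b_1$ are positive.

**Time 1.** All cells fire, $b_2=\omega b_1$, and $\xi_1=\zeta$.

**Time 2.** Each data cell has input $2\alpha_0/(\eta\varepsilon)+O(\varepsilon^2)$, and the clock has input $2\beta+O(\varepsilon)$. These cells are silent. By 3.11, the gate fires, its budget becomes $\varepsilon^3\alpha$, and its output is $\alpha_0+O(\varepsilon^3)$. The starter fires, its budget becomes $-\omega_{\mathsf s}(1-2\omega_{\mathsf s})\sigma<0$, and its output is $\alpha_0/2+O(\varepsilon)$.

**Time 3.** Each data cell has input $2\varepsilon^2\alpha_0+O(\varepsilon^5)>\frac54\varepsilon^2$, and the gate has input $\varepsilon^2\alpha_0+O(\varepsilon^3)$. These cells are silent. The starter has input $O(\varepsilon^6)$ and a negative budget of exact order $\varepsilon^3$, so it is silent too. The clock has zero input. Its budget becomes $\varepsilon^4\beta$, and its output is $(1-\varepsilon^3)\varepsilon\beta$.

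**Time 4.** The situation is that of time $k+2$ in the proof of proposition 3.2 (i), with $(\alpha,d)$ in place of $(\alpha',d')$. At time $5$, the recurrence is thus in position $(\alpha,\beta,d)$ with scale $\varepsilon^3$. ∎

We can now prove the results of § 3.1.

*Proof of theorem 3.1.* Apply proposition 3.1 to the matrix 3.6. This gives $G$, $\Phi$, $\lambda$, $Y$ and statement (i).

Given $n$, we can compute a cube of observations which $y\mapsto b_1$ maps into $\mathcal O_n$, since this map is rational, affine and onto. Let $Y_n$ be the image of this cube under a rational homothety about the center of $Y$, with ratio small enough that $Y_n\subset Y$. The homothety multiplies $b_1$, and hence the whole recurrence, by a positive number.

Let $y\in Y_n$. By propositions 3.3 and 3.2 (i), at time $3t+5$ the recurrence is in a position encoding the configuration after $t$ steps, as long as the machine runs. This gives (iv), with $v_e=a_{e^+}$.

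If the machine runs forever, some cell fires at every time $k\ge1$, and the budget of the clock tends to zero. Statement (ii) follows from proposition 3.1.

If the machine halts after $T$ steps, apply proposition 3.2 (ii) at time $3T+5$. The last nonzero output occurs at time $3T+6$, and all coordinates of $b_\infty$ are negative. The budget of the clock changes sign at that time, so $|b_{\infty,\mathsf c}|\le\xi_{3T+6,\mathsf c}\le\delta^{3T+6}$. Statement (iii) follows from proposition 3.1. ∎

*Proof of corollary 3.1.* (i). Such an algorithm, applied to $Y_n$ and its center, would decide whether the machine halts on input $n$.

(ii). By theorem 3.1 (iii), either bound, evaluated at the center of $Y_n$, would give a computable bound on $T$ whenever the machine halts. This would again decide halting.

(iii). For $k\ge1$, let $Z_k$ be the set of $y\in Y$ such that $\xi_k=\xi_{k+1}=0$. On $Z_k$, equation 3.1 gives $b_{k+1}\le0$, and all later outputs vanish. So the sets $Z_k$ increase, and their union $Z$ is the set of observations for which the support is identified. Each $Z_k$ is a finite union of rational polyhedra, intersected with $Y$, which can be computed from $k$. The volumes of $Z_k$ and of $Z_k\cap Y_n$ are thus rationals which can be computed exactly.

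Suppose that $\operatorname{vol}Z$ is computable. Given $n$, we could then find $k$ such that $\operatorname{vol}Z-\operatorname{vol}Z_k<\operatorname{vol}Y_n$. The cube $Y_n$ is contained in $Z$ if the machine halts on input $n$, and is disjoint from $Z$ otherwise. Hence the machine halts if, and only if, $\operatorname{vol}(Z_k\cap Y_n)>0$. This contradicts undecidability. ∎

## 4 Scope of the Results

### 4.1 Connected Graphs and Nonzero Solutions

The positivity constraint in problem P2 can be dropped. Indeed, all the vectors $z_k$ above are nonnegative, so the iterates are the same without it.

Undecidability of identification also holds when $G$ is a single path and $x^\star\ne0$. In setting S1, order the paths, and link each one to the next through a new vertex $v$. Give $v$ the weight $\lambda_v=1$, a unit column orthogonal to all others, and a large value $R_v=(\Phi^*y)_v$. Lower $(\Phi^*y)_u$ by $1$ at both neighbors $u$ of $v$.

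As long as the output of $\operatorname{prox}_g^{\Gamma^{-1}}$ is larger at each new vertex than at its neighbors, the new edges act as linear terms. The old vertices then evolve exactly as before, while

$$x_{k,v}=(R_v-3)\big(1-(1-\gamma)^k\big).$$

In this regime, the output of $\operatorname{prox}_g^{\Gamma^{-1}}$ is at least $(R_v-3)(1-|1-\gamma|)$ at $v$, and is bounded independently of $R_v$ at the old vertices. So the regime holds at every iteration if each $R_v$ is large. The support of $x^\star$ is the set of new vertices, and it is identified exactly when the machine halts, again for an open set of observations.

### 4.2 Identification and Risk Estimation

The undecidability is a property of the splitting. For $y\in Y$ we have $0\in\operatorname{int}\partial F(0)$. The forward-backward algorithm, run with the exact proximity operator of $g+h$, therefore reaches $x^\star$ in finitely many iterations from any starting point.

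The map $y\mapsto\Phi x^\star$ is constant on $Y$, so its divergence, which is the degrees-of-freedom term in Stein's risk estimate, is zero there. Counting the nonzero coefficients of $x_k$ returns this value for all large $k$ exactly when the support is identified. Whether this count is eventually correct is therefore undecidable as well.

The spurious coefficients decay geometrically. They are removed by thresholding the iterates at a suitable level, and they eventually disappear in floating-point arithmetic. Our results concern exact supports in exact arithmetic, which is the setting of the identification theorems cited in § 1. They also require the exact matrix $\Phi$: the observation may be perturbed, but the factors $\eta$ and $\eta^{-1}$ acting on the counters must stay reciprocal.

## 5 Conclusion

The unrelaxed forward-Douglas–Rachford algorithm can carry out an arbitrary computation in the support of its iterates, while converging linearly on a well-conditioned fused lasso problem. In general, its finite identification property therefore admits neither a decidable characterization nor a computable time bound, even when the answer is stable under perturbation of the observation. We have not treated relaxation parameters other than one. We also leave open the cases of the Douglas–Rachford and primal-dual algorithms, to which the one-way interactions of § 2.2 do not directly apply.
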